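\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\no}[1]{^{(#1)}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\begin{document}

\title{The Exact Precision of $k$-Sparse Solutions to~the~Multi-Dimensional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\alpha\no{k}_{mn}$ be the fraction of the optimum of an integer knapsack problem with $m$ constraints and $n$ variables that can always be reached with $k$ non-zero variables. Chirkov, Gribanov and Zolotykh computed it for $k=1$. Write $n=qm+r$ with $q\ge1$ and $1\le r\le m$. We prove that $\alpha\no{k}_{mn}=k\alpha\no{1}_{mn}$ for all $k\le r/C$, where $C$ is an absolute constant. This range is optimal up to the value of $C$, since the equality fails for every $k>r$. As $n\to\infty$, the precision tends to $0.591355\ldots\cdot k/m$ whenever $k\le m/160$. For $k\ge m\ge2$ the worst relative loss is of order $m/k$, and for $m=2$ it is asymptotic to $1/k$.
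\end{abstract}

\section{Introduction}

Chirkov, Gribanov and Zolotykh \cite{CGZ} determined how much of the optimal value of the $m$-dimensional knapsack problem is guaranteed by a solution with one non-zero coordinate. Their formula extends the one-dimensional results of \cite{KK,CS}. The same question makes sense for any number $k$ of non-zero coordinates, and for $m=1$ it was considered in \cite{CS}. We know of no earlier exact formula for $m,k\ge2$ outside trivial cases.

Clearly $k$ types of items bring at most $k$ times as much as one type. We show that in the worst case they bring exactly $k$ times as much, for all $k$ up to a threshold, and we find the threshold up to an absolute constant factor. For large $k$ we find the order of the loss.

The proof in \cite{CGZ} erases all entries of a column except the most restrictive one. This is not possible for $k\ge2$, because an arbitrarily small entry can make two one-item solutions incompatible. We instead choose $k$ items at random and repair the violated constraints. The repair loses value, so an exact answer needs more. We show that a constraint either is far enough from the one-dimensional worst case to pay for the loss it causes, or can be kept from causing any loss.

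\section{Definitions}

For $A=(a_{ij})\in\RR_+^{m\times n}$, $b\in\RR_+^m$, $c\in\RR_+^n$ let
$$
Z=\max\{cx:\ Ax\le b,\ x\in\ZZ_+^n\}.
$$
We consider only problems with $0<Z<\infty$. The indices $j$ are called {\em items}. Let $Z_k$ be the same maximum over the {\em $k$-sparse} vectors, that is, those with at most $k$ non-zero coordinates. The {\em guaranteed precision} is
$$
\alpha\no{k}_{mn}=\inf_{A,b,c}\frac{Z_k}{Z}.
$$
It is non-increasing in $m$ and $n$, as one can add zero rows and worthless items. Its limit as $n\to\infty$ is denoted by $\alpha\no{k}_{m\infty}$.

For $n\le m$ it is immediate that $\alpha\no{k}_{mn}=\min\{1,k/n\}$. So we always write
$$
n=qm+r,\qquad q\ge1,\qquad 1\le r\le m.
$$
Note that $r=m$ when $m$ divides $n$. We put $x_+=\max\{x,0\}$, denote the all-ones vector by $\one$, and write $c(P)=\sum_{j\in P}c_j$, and likewise for other vectors.

\section{Previous work}

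Let $\delta_1=1$, $\delta_{s+1}=\delta_s(\delta_s+1)$, and
$$
h_s=\sum_{t=1}^s\frac1{\delta_t},\qquad h=\lim_{s\to\infty}h_s=1.69103\ldots,\qquad
W_{mn}=mh_q+\frac r{\delta_{q+1}}.
$$
The one-dimensional result \cite{KK,CS} is $\alpha\no{1}_{1s}=1/h_s$. In this notation the main theorem of \cite{CGZ} states that $\alpha\no{1}_{mn}=1/W_{mn}$. Since $Z_k\le kZ_1$, it gives
\begin{equation}\label{f_trivial}
\alpha\no{k}_{mn}\le \frac k{W_{mn}},\qquad \alpha\no{k}_{m\infty}\le\frac k{hm}.
\end{equation}

The support of exactly optimal solutions can be bounded in terms of the size of the coefficients \cite{ES,ADEOW}. Kuhlmann, Oertel and Weismantel \cite{KOW} study how well $b$ is approximated in norm by $Ax$ with sparse $x$. For $m\ge2$ their bounds also depend on the coefficients, whereas $\alpha\no{k}_{mn}$ does not.

We use several known tools. The first-deviation argument in Lemma~\ref{l_stable} is familiar from bin packing \cite{LL}. Lemma~\ref{l_sample} combines Srinivasan's dependent rounding \cite{Sri} with rounding with alterations \cite{BKNS}. Its rule of discarding the largest entries first, which bounds the loss by column sums, is that of Chekuri, Quanrud and Torres \cite{CQT}. The tools of Section~\ref{s_large} are credited there.

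\section{Preliminaries}

Call a problem {\em normalized} if $b=\one$, $A\one\le\one$, and zero columns have zero value.

\begin{lemma}\label{l_norm}
If $Z_k\ge\alpha\,c\one$ for all normalized $m\times n$ problems, then $\alpha\no{k}_{mn}\ge\alpha$.
\end{lemma}

\begin{proof}
Let $x^*$ be optimal in a given problem. Multiply column $j$ and $c_j$ by $x_j^*$. Divide row $i$ by $b_i$ if $b_i>0$; the other rows have become zero. With right-hand side $\one$ this is a normalized problem whose values sum to $Z$. Each of its solutions $y$ gives the solution $(x_j^*y_j)_j$ of the given problem, with the same value and no larger support. \qed
\end{proof}

In the rest of this section the problem is normalized. Taking one copy of each of the $k$ best items of a set $P$ (or of all of them, if $|P|<k$) shows that
\begin{equation}\label{f_top}
c(P)\le\max\{k,|P|\}\,Z_k/k.
\end{equation}

Suppose that the items have positive integer {\em multiplicities} $u_j$. For a set $B$ of items put
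$$
D(B)=1-\sum_{j\in B}\frac1{u_j+1}.
$$
We say that $B$ has {\em type} $s\ge0$ if its multiplicities are exactly $\delta_1,\dots,\delta_s$. In this case $\sum_B1/u_j=h_s$ and $D(B)=1/\delta_{s+1}$, because $1/(\delta_t+1)=1/\delta_t-1/\delta_{t+1}$.

\begin{lemma}\label{l_stable}
Let $|B|=s$ and $D=D(B)>0$. Then $\sum_B1/u_j\le h-D$. If $B$ does not have type $s$, then also $\sum_B1/u_j\le h_s-D/2$.
\end{lemma}

\begin{proof}
For type $s$ the claim is clear. Otherwise order the multiplicities as $u_1\le\dots\le u_s$, take the first $p$ with $u_p\ne\delta_p$, and put $\delta=\delta_p$. We have $\sum_{t\ge p}1/(u_t+1)=1/\delta-D<1/\delta$, so $u_t\ge\delta+1$ for $t\ge p$. Hence
$$
\sum_{t=1}^s\frac1{u_t}\le h_{p-1}+\Bigl(1+\frac1{\delta+1}\Bigr)\Bigl(\frac1\delta-D\Bigr)\le h_{p+1}-D.
$$
This proves the first claim, and the second one if $p<s$. If $p=s$, then
$$
D=\frac{u_s+1-\delta}{\delta(u_s+1)}\le\frac{2(u_s-\delta)}{\delta u_s}=2\Bigl(h_s-\sum_{t=1}^s\frac1{u_t}\Bigr).
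$$
\qed
\end{proof}

We now choose the multiplicities. Fix a positive integer {\em cap} for each item, a finite set of {\em colours}, and a partition of $(0,\infty)$ into consecutive intervals, called {\em levels}. A {\em configuration} gives each item a multiplicity $u_j$ not exceeding its cap, and gives each item with $u_j\ge2$ a colour $\gamma_j$. Items with $u_j=1$ are called {\em singles}. The level of an item is that of its multiplicity.

An entry $a_{il}$ is {\em small} if $(u_l+1)a_{il}\le2/3$. For $u\ge2$ let $\sigma_i(u,\gamma)$ be the sum of the small entries $a_{il}$ for which $l$ is a single, or $l$ has colour $\gamma$ and level not above that of $u$. Row $i$ {\em blocks} item $j$ {\em in colour} $\gamma$ if
\begin{equation}\label{f_block}
(u_j+1)a_{ij}>1-\sigma_i(u_j+1,\gamma)/3.
\end{equation}
In this case $a_{ij}$ is not small.

\begin{lemma}\label{l_config}
There is a configuration in which
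\begin{equation}\label{f_valid}
u_ja_{ij}\le1-\sigma_i(u_j,\gamma_j)/3\qquad\text{for all $i$ and all $j$ with $u_j\ge2$},
\end{equation}
and every item below its cap is blocked by some row in its own colour or, if it is a single, in each colour (possibly by different rows).
\end{lemma}

\begin{proof}
The configuration $u=\one$ satisfies (\ref{f_valid}). Among those that do, take one with the largest $\sum u_j$. Increasing one multiplicity by $1$, while keeping the colour or giving any colour to a former single, increases none of the numbers $\sigma_i(u,\gamma)$. If the item were not blocked in that colour, (\ref{f_valid}) would still hold, contrary to maximality. \qed
\end{proof}

In such a configuration $u_ja_{ij}\le1$ for all $i,j$. For each item below its cap, choose one blocking row provided by the lemma and call it the {\em home} of the item. Let $G_i$ be the set of items with home $i$, and put
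$$
e_{ij}=\Bigl(a_{ij}-\frac1{u_j+1}\Bigr)_+,\qquad \phi_i(B)=\sum_{l\notin B}a_{il}.
$$

\begin{lemma}\label{l_blocked}
Suppose that row $i$ blocks each item of $B$ in some colour. Then $D(B)>0$,
\begin{equation}\label{f_deficit}
\tfrac23\,\phi_i(B)+\sum_{j\in B}e_{ij}\le D(B),
\end{equation}
and every $y\in\RR_+^n$ satisfies
\begin{equation}\label{f_load}
(Ay)_i\le\sum_{j\in B}\frac{y_j}{u_j+1}+\frac32\,\|y\|_\infty D(B).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi=\phi_i(B)$ and $\tau=1-\phi/3\in(0,1]$. All small entries of the row lie outside $B$. So for $j\in B$ the number $a_{ij}-\tau/(u_j+1)$ is positive, and it is at least $e_{ij}$. Since $\sum_Ba_{ij}\le1-\phi$,
$$
\tau D(B)\ge\frac23\,\phi+\sum_{j\in B}\Bigl(a_{ij}-\frac\tau{u_j+1}\Bigr).
$$
Together with $D(\emptyset)=1$, this gives $D(B)>0$ and (\ref{f_deficit}). Inequality (\ref{f_load}) follows from (\ref{f_deficit}) and $a_{ij}\le1/(u_j+1)+e_{ij}$. \qed
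\end{proof}

In particular, a row blocks at most one single, and $\sum_{G_i}1/u_j<2$. The last lemma of this section produces sparse solutions.

\begin{lemma}\label{l_sample}
Let $0<\nu\le1/40$, let $I$ be a set of rows, and let $P$ be a set of items divided into groups. For $i\in I$ let $O_i$ be a possibly empty subset of one group. For $j\in P$ let $v_j$ be a positive integer with $z_{ij}:=v_ja_{ij}\le1$ for all $i$, and let $0<p_j\le\nu/v_j$. Suppose that the $p_j$ sum to at most $1$ in each group and to at most $k$ in total. Suppose also that
\begin{equation}\label{f_gap}
1-z_{ij}\ge\frac13\sum_{l\in P:\ z_{il}\le2/9}a_{il}
\qquad\text{whenever } i\in I,\ v_j\ge2,\ z_{ij}>\frac34.
\end{equation}
Then there is a random $k$-sparse vector $y\in\ZZ_+^n$, supported on $P$ and on at most one item of each group, such that $y_j\le v_j$, $(Ay)_i\le1$ for $i\in I$, and
$$
\EE y_j\ge p_jv_j\Bigl(1-\sum_{i\in I}\lambda_{ij}\Bigr)\qquad(j\in P).
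$$
Here $\lambda_{ij}\le10\nu$ always, $\lambda_{ij}\le10\nu z_{ij}$ if $j\notin O_i$ or $z_{ij}\ge1/4$, and
\begin{equation}\label{f_own}
\lambda_{ij}\le2\nu\sum_{l\in P\setminus O_i}a_{il}+20\nu v_j\Bigl(a_{ij}-\frac1{v_j+1}\Bigr)_+\qquad\text{if } j\in O_i.
\end{equation}
\end{lemma}

\begin{proof}
Srinivasan \cite{Sri} proved the following. For numbers $\pi_g\in[0,1]$ with integer sum there is a random set of exactly $\sum\pi_g$ indices that contains each $g$ with probability $\pi_g$, and each set $S$ with probability at most $\prod_{g\in S}\pi_g$. Apply this to the group totals of $p$, with one dummy number that rounds the sum up. In each chosen group independently choose one item, with probabilities proportional to $p_j$. The resulting set $R$ satisfies $|R|\le k$, $\Pr(j\in R)=p_j$ and
\begin{equation}\label{f_neg}
\Pr(S\subseteq R\mid j\in R)\le\prod_{l\in S}p_l\qquad(j\notin S).
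\end{equation}

For $i\in I$ and $j\in P$ with $a_{ij}>0$, let $Y_{ij}$ be the sum of $z_{il}$ over $l\in R\setminus O_i$, $l\ne j$. If $j\notin O_i$, include only the terms with $z_{il}\le z_{ij}$. Put
$$
y_{ij}=\min\bigl\{v_j,\floor{(1-Y_{ij})/a_{ij}}_+\bigr\},
$$
and $y_{ij}=v_j$ if $a_{ij}=0$. For $j\in R$ let $y_j$ be the least of $v_j$ and all the $y_{ij}$. For $j\notin R$ let $y_j=0$.

Consider a row $i\in I$ with $(Ay)_i>0$. Among the items with $a_{ij}y_j>0$ take the one in $O_i$ if there is one, and otherwise one with the largest $z_{ij}$. Then $(Ay)_i\le a_{ij}y_j+Y_{ij}\le1$.

The bound on $\EE y_j$ holds with $\lambda_{ij}=\EE(1-y_{ij}/v_j\mid j\in R)$. Fix $i,j$ with $a_{ij}>0$, condition on $j\in R$, and write $Y,z,v$ for $Y_{ij},z_{ij},v_j$. Then $\lambda_{ij}\le\pi:=\Pr(Y>1-z)$. By (\ref{f_neg}), item $l$ contributes at most $\nu a_{il}$ to $\EE Y$.

If $z\le3/4$, Markov's inequality gives $\pi\le\nu/(1-z)\le4\nu$. For $1/4\le z\le3/4$ we also have $\nu/(1-z)\le10\nu z$.

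If $z>3/4$ and $v=1$, then $\EE Y\le\nu(1-z)$, so $\pi\le\nu$. Let $z>3/4$ and $v\ge2$. An item with $z_{il}>2/9$ has $p_l\le\frac92\nu a_{il}$, so such items contribute to $Y$ with probability at most $\frac92\nu$. By (\ref{f_gap}) and Markov's inequality, the other terms of $Y$ sum to more than $1-z$ with probability at most $3\nu$. Thus $\pi\le\frac{15}2\nu\le10\nu z$.

If $z<1/4$ and $j\notin O_i$, all terms of $Y$ are at most $z$. Put $\beta=(1-z)/\nu>1$. From $\beta^x\le1+\beta x$ on $[0,1]$ and (\ref{f_neg}) we get $\EE\beta^{Y/z}\le\exp(\beta\nu/z)$. Hence
$$
\pi\le(\mathrm e/\beta)^{1/z-1}\le(4\nu)^{1/z-1}\le4\nu\cdot2^{2-1/z}\le8\nu z.
$$

Finally, let $j\in O_i$ and $d=(a_{ij}-1/(v+1))_+$. For $0\le x\le v$ we have $a_{ij}x\le x/(v+1)+vd$. Therefore
$$
y_{ij}\ge\min\{v,\floor{(v+1)(1-Y-vd)}\}\ge v-(v+1)(Y+vd).
$$
As $y_{ij}=v$ unless $Y>1-z$, we obtain $\lambda_{ij}\le2\,\EE Y+2vd\pi$, which gives (\ref{f_own}). \qed
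\end{proof}

\section{The main result}

\begin{theorem}\label{t_main}
Let $n=qm+r$, where $q\ge1$ and $1\le r\le m$.
\begin{enumerate}
\item[(a)] If $k=1$ or $k\le r/10^7$, then
$$
\alpha\no{k}_{mn}=\frac k{W_{mn}}=\frac k{mh_q+r/\delta_{q+1}}.
$$
\item[(b)] This formula fails for every $k>r$. More precisely, for such $k$
$$
\alpha\no{k}_{mn}\le\frac k{W_{mn}+1/(4\delta_{q+1})}.
$$
\item[(c)] If $k\le m/160$, then $\alpha\no{k}_{m\infty}=k/(hm)=0.591355\ldots\cdot k/m$.
\end{enumerate}
\end{theorem}

The case $k=1$ of (a) is the theorem of \cite{CGZ}. By (\ref{f_trivial}), the rest reduces to three lemmas. We begin with the lower bound in (c), which shows the method in its simplest form. Each item gets a weight $w_j$, the items are sampled in proportion to their weights, and the total weight bounds $k\,c\one/Z_k$.

\begin{lemma}\label{l_limit}
If $k\le m/160$, then $\alpha\no{k}_{mn}\ge k/(hm)$ for all $n$.
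\end{lemma}

\begin{proof}
Take a normalized problem and delete its zero columns. Put $\rho=k/m$, $\nu=2\rho$ and $s_j=\sum_ia_{ij}$. Call $j$ {\em heavy} if $80\rho s_j>1$. There are at most $80k\le m/2$ heavy items. Give them cap $1$, and give every other item cap $\floor{1/(40\rho s_j)}\ge2$. Apply Lemma~\ref{l_config} with one colour and one level, and put $D_i=D(G_i)$, $\phi_i=\phi_i(G_i)$.

A heavy item gets weight $w_j=1<80\rho s_j$. The others get $w_j=1/(u_j(1-\varepsilon_j))$, with $\varepsilon_j$ as follows. If $j$ is at its cap, let $\varepsilon_j=20\rho u_js_j\in(1/3,1/2]$. Then $w_j=20\rho s_j/(\varepsilon_j(1-\varepsilon_j))\le90\rho s_j$. If $j\in G_i$, let
$$
\varepsilon_j=\min\bigl\{1/2,\ 20\rho u_j(s_j-a_{ij})+4\rho\phi_i+40\rho u_je_{ij}\bigr\}.
$$
Then
$$
w_j\le\frac{1+2\varepsilon_j}{u_j}\le\frac1{u_j}+40\rho(s_j-a_{ij})+\frac{8\rho\phi_i}{u_j}+80\rho e_{ij}.
$$
Sum these bounds, and use (\ref{f_deficit}), $159\rho\le1$ and Lemma~\ref{l_stable}:
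\begin{equation}\label{f_sumlimit}
\begin{split}
\sum_jw_j&\le\sum_i\Bigl(\sum_{j\in G_i}\frac1{u_j}+106\rho\phi_i+80\rho\sum_{j\in G_i}e_{ij}\Bigr)\\
&\le\sum_i\Bigl(\sum_{j\in G_i}\frac1{u_j}+D_i\Bigr)\le hm.
\end{split}
\end{equation}

Put all heavy items into a set $P_0$, and add further singles until $|P_0|\ge k$ or no singles remain. Let $P$ consist of the other items, and let $\omega=\max\{m,w(P)\}$. Apply Lemma~\ref{l_sample} to all rows, with $v_j=u_j$ and $p_j=kw_j/\omega\le\nu/u_j$. The groups are the sets $O_i=G_i\cap P$ and the remaining items taken singly. Each group has total at most $2\nu$, and (\ref{f_gap}) follows from (\ref{f_valid}).

For $j\in G_i$ we have $z_{ij}>1/3$ by (\ref{f_block}). Hence $\sum_i\lambda_{ij}\le20\rho u_js_j\le1/2$ for every $j\in P$, and together with (\ref{f_own}) this gives $\sum_i\lambda_{ij}\le\varepsilon_j$. Thus $\EE y_j\ge k/\omega$ and $c(P)\le\omega Z_k/k$.

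By (\ref{f_top}) it remains to check that $\max\{k,|P_0|\}+\omega\le hm$. If $\omega=m$, the left side is at most $3m/2$. If $\omega=w(P)$ and $|P_0|\ge k$, use (\ref{f_sumlimit}) and the fact that singles have $w_j\ge1$. In the remaining case $P$ contains no singles. Removing them from (\ref{f_sumlimit}) gives $w(P)\le\sum_i(\frac32(1-D_i)+D_i)\le3m/2$, and $k+3m/2<hm$. \qed
\end{proof}

For finite $n$, a row with $G_i$ of type $q$ may have nothing to pay for the loss it causes. The colours and levels ensure that such rows need no repair.

\begin{lemma}\label{l_lower}
If $k\le r/10^7$, then $\alpha\no{k}_{mn}\ge k/W_{mn}$.
\end{lemma}

\begin{proof}
Take a normalized problem. Put $W=W_{mn}$ and $U=\delta_{q+1}$; the number $U$ is even. Apply Lemma~\ref{l_config} with all caps equal to $3U/2$, with two colours, and with the four levels
$$
(0,\delta_q/2],\qquad(\delta_q/2,\delta_q],\qquad(\delta_q,U/2],\qquad(U/2,\infty)
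$$
(the third is empty if $q=1$).

\medskip\noindent{\em Step 1: the reserve.}
Let $N$ be the set of rows for which $G_i$ does not have type $q$. If $|N|\le r/2$ (case A), put $T=3U/2$ and $M=m$. Otherwise (case B), put $T=U$ and $M=r$. Define
$$
\bar u_j=\min\{u_j,T\},\qquad B_i=\{j\in G_i:u_j<T\},\qquad \Delta=W-\sum_j\frac1{\bar u_j},
$$
and write $D_i=D(B_i)$, $\phi_i=\phi_i(B_i)$.

In case B call row $i$ {\em regular} if $B_i$ has type $q$ and the row blocks the single of $B_i$ in both colours. In case A no row is regular. Let $I$ be the set of rows that are not regular. Let $F$ consist of all singles in case A, and of the singles with home in $N$ in case B. We claim that
\begin{equation}\label{f_reserve}
\Delta\ge0,\qquad\sum_{i\in I}D_i\le\frac{6M}r\,\Delta,\qquad|F|\ge\frac M2-11\Delta.
\end{equation}
Put
$$
\Delta_i=h_{q+1}-\frac{q+1}T-\sum_{j\in B_i}\Bigl(\frac1{u_j}-\frac1T\Bigr).
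$$
Items outside all the $B_i$ have $\bar u_j=T$, and $W=mh_{q+1}-(m-r)/U$. Therefore
$$
\Delta=\sum_i\Delta_i-(m-r)\Bigl(\frac1U-\frac1T\Bigr).
$$
As $\delta_{q+1}\le T<\delta_{q+2}$, the number $h_s-s/T$ is largest at $s=q+1$. So $\Delta_i\ge D_i/2$ by Lemma~\ref{l_stable} if $B_i$ has no type. If $B_i$ has type $s<q$, then $\Delta_i\ge1/\delta_{s+1}-1/U\ge D_i/2$ as well. Otherwise $B_i$ has type $q$ or, in case A only, type $q+1$. Then $\Delta_i\ge0$ and $D_i\le1/U$.

In case A each row outside $N$ has $\Delta_i=1/U-1/T=1/(3U)$ and is the home of a single. Hence
$$
\Delta\ge\sum_{i\in N}\Delta_i+\frac r{6U},\qquad
\sum_iD_i\le2\sum_{i\in N}\Delta_i+\frac mU,\qquad|F|\ge\frac m2,
$$
and (\ref{f_reserve}) follows.

In case B we have $\Delta=\sum_i\Delta_i\ge0$. The rows for which $B_i$ does not have type $q$ contribute at most $2\Delta$ to $\sum_ID_i$. Let $i\in I$ have $B_i$ of type $q$. Its single $j$ is blocked by another row $i'$. A row blocks at most one single, so $B_{i'}$ contains no single and the map $i\mapsto i'$ is injective. Also $D(B_{i'}\cup\{j\})>0$, so $D_{i'}>1/2\ge D_i$. Thus $\sum_ID_i\le4\Delta$.

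For the bound on $|F|$ in case B, it suffices to show that $\Delta_i\ge1/11$ when $B_i$ contains no single. If $q=1$, then $B_i$ is empty and $\Delta_i=1/2$. If $q=2$, then $1/u-1/6\le1/(u+1)$ for $u\ge2$, so $\Delta_i\ge7/6-1$. If $q\ge3$, then $\sum_{B_i}1/u_j\le3/2$, so $\Delta_i\ge h_3-3/42-3/2=2/21$. This proves (\ref{f_reserve}).

\medskip\noindent{\em Step 2: the weights.}
Put $\nu=1000k/M\le10^{-4}$ and
$$
f_j=\sum_{i\in I:\ j\notin B_i}a_{ij},\qquad\text{so that}\qquad\sum_jf_j=\sum_{i\in I}\phi_i\le\frac32\sum_{i\in I}D_i.
$$
If $40\nu\bar u_jf_j\le1$, call $j$ {\em narrow} and put $v_j=\bar u_j$. Otherwise put $v_j=\floor{1/(120\nu f_j)}<\bar u_j/3$, and call $j$ {\em wide} if $v_j\ge1$ and {\em heavy} if $v_j=0$.

For $i\in I$ let $\psi_i$ be the sum of row $i$ over all items except the narrow items of $B_i$. The entries of a non-narrow item are at most $1/\bar u_j<40\nu f_j$, so $\sum_I\psi_i\le2\sum_I\phi_i$.

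For a narrow item let $\varepsilon_j=10\nu v_jf_j$, increased by
$$
\min\{10\nu,\ 2\nu\psi_i+20\nu u_je_{ij}\}
$$
if $j\in B_i$ for some $i\in I$. For a wide item let $\varepsilon_j=1/2$. In both cases $\varepsilon_j\le1/2$, and we put $w_j=1/(v_j(1-\varepsilon_j))$. For a heavy item put $w_j=1$.

Wide and heavy items have $w_j\le480\nu f_j$. A narrow item has $w_j\le1/\bar u_j+20\nu f_j$, with the additional terms $4\nu\psi_i/u_j+40\nu e_{ij}$ if $j\in B_i$, $i\in I$. By (\ref{f_deficit}) and (\ref{f_reserve}),
\begin{equation}\label{f_sum}
\begin{split}
\sum_jw_j-\sum_j\frac1{\bar u_j}&\le\nu\sum_{i\in I}\Bigl(496\phi_i+40\sum_{j\in B_i}e_{ij}\Bigr)\le744\nu\sum_{i\in I}D_i\\
&\le744\cdot6000\,\frac kr\,\Delta\le\frac\Delta2.
\end{split}
\end{equation}
Thus $\sum_jw_j\le W-\Delta/2$. In the same way, the number of non-narrow singles is at most $40\nu\sum_jf_j\le\Delta/2$.

\medskip\noindent{\em Step 3: ten parts.}
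Divide the narrow items with $u_j\ge2$ into eight parts by colour and level. The wide items form a ninth part. The heavy items and the narrow singles form a tenth part $P_0$. Parts may be empty.

If $\Delta<M/25$, then $F$ contains at least $M/2-23\Delta/2>M/25\ge10\ceil{M/500}$ narrow singles. In this case move $\ceil{M/500}$ of them from $P_0$ to each of the other nine parts. Singles have $w_j\ge1$, so every part then has weight at least $M/500$. If $\Delta\ge M/25$, move nothing, and note that $10\cdot M/500\le\Delta/2$. In either case the numbers $\omega(P)=\max\{w(P),M/500\}$ satisfy
$$
\sum_P\omega(P)\le W.
$$
It is therefore enough to prove that
\begin{equation}\label{f_part}
c(P)\le\omega(P)Z_k/k
\end{equation}
for every part $P$. For $P_0$ this follows from (\ref{f_top}).

\medskip\noindent{\em Step 4: sampling.}
For $P\ne P_0$ apply Lemma~\ref{l_sample} to the rows of $I$, with $p_j=kw_j/\omega(P)\le\nu/v_j$. For every row $i$, regular or not, the narrow items of $G_i\cap P$ form a group. Each remaining item forms a group by itself. Let $O_i$ consist of the narrow items of $B_i\cap P$.

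A narrow item has $u_l\le3v_l/2$. So each group has total at most $3\nu$, and for narrow $l$ the inequality $z_{il}\le2/9$ implies that $a_{il}$ is small. In the first eight parts (\ref{f_gap}) now follows from (\ref{f_valid}). In the ninth part it is vacuous, since wide items have $z_{ij}\le1/3$.

We have $\sum_I\lambda_{ij}\le\varepsilon_j$ for narrow items by the choice of $\varepsilon_j$. For wide items the sum is at most $10\nu v_jf_j+10\nu\le1/2$. Hence $\EE y_j\ge k/\omega(P)$ for all $j\in P$. This proves (\ref{f_part}), once we show that $y$ always satisfies the regular rows as well.

\medskip\noindent{\em Step 5: regular rows.}
Let $i$ be regular. Then we are in case B, $\|y\|_\infty\le U$, $D_i=1/U$, and $B_i=\{j_1,\dots,j_q\}$ with $u_{j_t}=\delta_t$. If $y_{j_1}>0$, then $j_1\in F$, so $i\in N$. Thus $G_i\setminus B_i$ contains an item, whose multiplicity is below $3U/2$, and
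\begin{equation}\label{f_filler}
D(G_i)\le\frac1U-\frac2{3U}=\frac1{3U}\qquad\text{if } y_{j_1}>0.
\end{equation}

Suppose first that $P$ is the ninth part. If $U=2$, it contains only singles, so $y\le\one$ is feasible. Otherwise $\|y\|_\infty\le U/3$, and $y_j\le u_j/3$ for $j\in G_i\setminus\{j_1\}$. If $y_{j_1}=0$, then (\ref{f_load}) for $B_i$ gives $(Ay)_i\le\frac13+\frac12$. If $y_{j_1}=1$, then (\ref{f_load}) for $G_i$ and (\ref{f_filler}) give $(Ay)_i\le\frac12+\frac16+\frac16$.

Now let $P$ be one of the first eight parts. Then $y$ uses at most one item of $G_i$. Put $s=q-1$ if the level of $P$ is one of the first two, and $s=q$ otherwise. With $\delta=\delta_{s+1}$ we have $\|y\|_\infty\le\delta$. If $s=0$, then $y\le\one$, so assume $s\ge1$.

If $y$ uses $j_1$, then (\ref{f_load}) for $G_i$ and (\ref{f_filler}) give $(Ay)_i\le\frac12+\frac12$. If $y$ uses $j_t$ with $2\le t\le s$, then $s=q-1$, and (\ref{f_load}) for $B_i$ gives
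$$
(Ay)_i\le1-\frac1{\delta_t+1}+\frac3{2(\delta_q+1)}\le1.
$$

Finally, suppose that $y$ uses none of $j_1,\dots,j_s$. Let $X$ be the set of all other items with $y_l\le\delta/2$, and let $\xi=\sum_Xa_{il}$. We claim that
\begin{equation}\label{f_xi}
(\delta_t+1)a_{ij_t}>1-\xi/3\qquad(1\le t\le s).
\end{equation}
By (\ref{f_block}) it suffices to check that every item counted in the relevant $\sigma_i$ belongs to $X$. None of $j_1,\dots,j_s$ is counted, because their entries are not small. For $t=1$, regularity lets us use the colour opposite to that of $P$. The counted items are then singles or lie outside $P$, so they have $y_l\le1\le\delta/2$. For $t\ge2$ we have $\delta_t+1\le\delta_s+1\le\delta/2$. Since $\delta/2$ is the right end of a level, the counted items have $y_l\le u_l\le\delta/2$. This proves (\ref{f_xi}).

By (\ref{f_xi}), the entries of $j_1,\dots,j_s$ sum to at least $(1-\xi/3)(1-1/\delta)$. The other entries of the row therefore sum to at most $1/\delta+\xi/3$, and
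$$
(Ay)_i\le\delta\Bigl(\frac1\delta+\frac\xi3\Bigr)-\frac\delta2\,\xi\le1.
$$
\qed
\end{proof}

For part (b) we modify the worst problems of \cite{CGZ} by letting many rows share one item.

\begin{lemma}\label{l_upper}
If $k>r$, there is an $m\times n$ problem with $Z\ge W_{mn}+1/(4\delta_{q+1})$ and $Z_k\le k$.
\end{lemma}

\begin{proof}
Let $U=\delta_{q+1}$ and $b=\one$, and let $\eta>0$ be sufficiently small. Take $r-1$ {\em long} rows with $q+1$ private items each, and $m-r+1$ {\em short} rows with $q$ private items each. The $t$-th private item of a row has value $1/\delta_t$, entry $1/(\delta_t+1)+\eta$ in this row, and zeros elsewhere. One more item has value $5/(4U)$, entry $1/U-q\eta$ in every short row, and zeros in the long rows. There are $n$ items. The vector $\one$ is feasible and has value $W_{mn}+1/(4U)$.

Consider a $k$-sparse solution. The copies of any one private item bring at most $1$. If the solution has at most $U/2$ copies of the shared item, they also bring at most $1$, and the total is at most $k$.

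Otherwise it has between $U/2+1$ and $U$ copies of the shared item. They bring at most $5/4$ and fill more than half of each short row. We show that the private items bring at most $k-5/4$. This is clear if at most $k-2$ of them are used. It also holds if the $t$-th item of a short row is used, since at most $\delta_t/2$ copies of it fit. In the remaining case $k-1\ge r$ items come from $r-1$ long rows, so some row supplies at least two of them. That row brings at most $1/\alpha\no{1}_{1,q+1}=h_{q+1}<7/4$, which again gives the bound. \qed
\end{proof}

Theorem~\ref{t_main} is proved. It also gives estimates that hold for every remainder $r$.

\begin{corollary}
If $k\le m/10^7$, then for all $n>m$
$$
\frac km\,\alpha\no{1}_{1,\ceil{n/m}}\le\alpha\no{k}_{mn}\le\frac km\,\alpha\no{1}_{1,\floor{n/m}}
\qquad\text{and}\qquad
0\le\frac k{\alpha\no{k}_{mn}}-W_{mn}\le\frac{10^7k}{\delta_{q+1}}.
$$
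\end{corollary}

\begin{proof}
Use (\ref{f_trivial}), monotonicity in $n$, and part (a) with $r$ replaced by $m$ and by $\max\{r,10^7k\}$ respectively. \qed
\end{proof}

Since $W_{mn}\ge m$, the second estimate has the following consequence.

\begin{corollary}
If $m\to\infty$ and $k=o(m)$, then $\alpha\no{k}_{mn}\sim k\alpha\no{1}_{mn}$ uniformly in $n>m$.
\end{corollary}

\section{Larger values of $k$}\label{s_large}

The lower bounds on the precision in (a) and (b) below come from the classical rounding argument of \cite{CHW,FC}. The examples adapt a pair of complementary constraints used in hardness proofs \cite{KS}. Part (c) combines the idea of giving up an item to create slack, as in Bringmann, Kulik and W\c{e}grzycki \cite{BKW}, with the exchange argument of \cite{ES,ADEOW}.

\begin{theorem}
\begin{enumerate}
\item[(a)] If $k\le m$, then $k/(2m)\le\alpha\no{k}_{m\infty}\le k/(hm)$.
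\item[(b)] If $k\ge m\ge2$, then $\dfrac m{8(k+m)}\le1-\alpha\no{k}_{m\infty}\le\dfrac m{k+m}$.
\item[(c)] As $k\to\infty$, we have $1-\alpha\no{k}_{2\infty}=1/k+O(k^{-2}\log k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a normalized problem with $c_1\ge c_2\ge\dots$, adding zero items if necessary. The items $j>t$ can be {\em compressed} as follows. Solve the linear relaxation on these items, with the sum of their columns as the right-hand side, and round an optimal vertex down. The result uses at most $m$ items and loses at most $c_{t+1}+\dots+c_{t+m}$.

For $k\ge m$, keep one copy of each of the first $k-m$ items and compress the rest. The loss is at most $\frac mk(c_1+\dots+c_k)\le\frac mkZ_k$. So $\alpha\no{k}_{m\infty}\ge k/(k+m)$. Together with (\ref{f_trivial}) and $Z_k\ge\frac kmZ_m$ for $k\le m$, this also gives (a).

For the other inequality in (b), consider a block of $s$ items of value $1$ and two rows. Its columns are $(g_j,(s+1)^s-g_j)$ with $g_j=(s+1)^{j-1}$, and its right-hand side is their sum. Adding the rows shows that $\sum x_j\le s$. Equality forces $\sum g_jx_j=\sum g_j$, and then $x=\one$ by uniqueness of expansions in base $s+1$.

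Take $p=\floor{m/2}$ independent blocks, and put $d=\ceil{p/2}$ and $s=\floor{k/d}+1$. A $k$-sparse solution is optimal in at most $d-1$ blocks, and loses at least $1$ in each of the others. Hence
$$
1-\frac{Z_k}Z\ge\frac{p-d+1}{ps}\ge\frac{d(p-d+1)}{p(k+d)}\ge\frac{p+2}{4(k+d)}\ge\frac m{8(k+m)}.
$$
For $m=2$ the first of these bounds is $1/(k+1)$.

It remains to bound the loss in (c) from above. Let $m=2$, $c\one=1$ and $L=k^2$. Let $k$ be so large that $t=k-2-\floor{10\log_2k+3}\ge0$. Keep the first $t$ items, and compress the items $j>L$ at a loss of at most $2/L$. Among the items $t<j\le L$ discard one with the largest entry $\mu$ in the second row, losing at most $1/(t+1)$.

On the set $J$ of the remaining items $t<j\le L$, put $\hat c_j=\floor{L^2c_j}$ and $\hat a_j=\ceil{La_{2j}/\mu}$, with $\hat a_j=0$ if $\mu=0$. Consider the vectors $y\in\ZZ_+^J$ on which the three forms $\hat ay$, $\hat cy$ and $\sum y_j$ take the same values as on $\one$. Among those with the least load in the first row, choose one with the largest Euclidean norm.

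Distinct subsets of its support have distinct triples of sums. Otherwise the difference $z$ of their indicator vectors would give two more minimizers $y\pm z$, one of them of larger norm. There are at most $8L^5$ triples, so $y$ uses at most $10\log_2k+3$ items. Its loads are at most $\sum_Ja_{1j}$ and $\sum_Ja_{2j}+\mu$, and its value is at least $c(J)-1/L$. Altogether we have a feasible $k$-sparse solution with loss at most $1/(t+1)+3/k^2$. \qed
\end{proof}

\section{Conclusion}

The formula of \cite{CGZ} for one type of items extends, multiplied by $k$, to $k$ types, and the largest $k$ for which it does so is of order $r$. For an unbounded number of items the precision is exactly $k/(hm)$ when $k\le m/160$, and the relative loss is of order $m/k$ when $k\ge m\ge2$.

The constants $10^7$ and $160$ have not been optimized. We do not know whether Theorem~\ref{t_main}(a) holds for all $k\le r$. If it does, then $m$ types of items always guarantee the fraction $0.591355\ldots$ of the optimum.

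\begin{thebibliography}{99}

\bibitem{ADEOW} Aliev, I., De Loera, J., Eisenbrand, F., Oertel, T., Weismantel, R.: The support of integer optimal solutions. SIAM J. Optim. 28 (2018). arXiv:1712.08923

\bibitem{BKNS} Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A.: Solving packing integer programs via randomized rounding with alterations. Theory Comput. 8, 533--565 (2012)

\bibitem{BKW} Bringmann, K., Kulik, A., W\c{e}grzycki, K.: Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600 (2026)

\bibitem{CHW} Chandra, A.K., Hirschberg, D.S., Wong, C.K.: Approximate algorithms for some generalized knapsack problems. Theoret. Comput. Sci. 3, 293--304 (1976)

\bibitem{CQT} Chekuri, C., Quanrud, K., Torres, M.R.: $\ell_1$-sparsity approximation bounds for packing integer programs. arXiv:1902.08698 (2019)

\bibitem{CGZ} Chirkov, A.Yu., Gribanov, D.V., Zolotykh, N.Yu.: On the proximity of the optimal values of the multi-dimensional knapsack problem with and without the cardinality constraint. arXiv:2004.08589 (2020)

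\bibitem{CS} Chirkov, A.Yu., Shevchenko, V.N.: On the approximation of an optimal solution of the integer knapsack problem by optimal solutions of the integer knapsack problem with a restriction on the cardinality (in Russian). Diskretn. Anal. Issled. Oper., Ser.~2, 13(2), 56--73 (2006)

\bibitem{ES} Eisenbrand, F., Shmonin, G.: Carath\'eodory bounds for integer cones. Oper. Res. Lett. 34, 564--568 (2006)

\bibitem{FC} Frieze, A.M., Clarke, M.R.B.: Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: worst-case and probabilistic analyses. European J. Oper. Res. 15, 100--109 (1984)

\bibitem{KK} Kohli, R., Krishnamurti, R.: A total-value greedy heuristic for the integer knapsack problem. Oper. Res. Lett. 12, 65--71 (1992)

\bibitem{KOW} Kuhlmann, S., Oertel, T., Weismantel, R.: Sparse approximation in lattices and semigroups. arXiv:2410.23990 (2024)

\bibitem{KS} Kulik, A., Shachnai, H.: There is no EPTAS for two-dimensional knapsack. Inform. Process. Lett. 110, 707--710 (2010)

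\bibitem{LL} Lee, C.C., Lee, D.T.: A simple on-line bin-packing algorithm. J. ACM 32, 562--572 (1985)

\bibitem{Sri} Srinivasan, A.: Distributions on level-sets with applications to approximation algorithms. In: Proc. 42nd IEEE Symposium on Foundations of Computer Science, pp. 588--597 (2001)

\end{thebibliography}

\end{document}
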